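\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\trh}{\widehat{\operatorname{tr}}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\title{Leave-one-Out trace estimation at high confidence:\\ exact rates for XTrace and XNysTrace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
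\maketitle

\begin{abstract}
XTrace and XNysTrace estimate the trace of a matrix by applying the Leave-one-Out procedure to a randomised low-rank approximation. Their known guarantees are variance bounds. We determine their accuracy at high confidence. With $m\geq 5\log(1/\delta)$ Gaussian test vectors and small $\delta$, their worst-case relative error on positive semidefinite matrices at level $1-\delta$ is of exact order $\log(1/\delta)/(m\log\log(1/\delta))$. Both estimators therefore concentrate exponentially, yet neither attains the rate $\sqrt{\log(1/\delta)}/m$ of sample splitting. We show that leaving out $p$ vectors at a time, which costs no additional matrix--vector product, recovers that rate if and only if $p$ is at least of order $\sqrt{\log(1/\delta)}$.
\end{abstract}

\section{Introduction}

Many learning procedures need the trace of a matrix $A$ that is only accessible through products $x\mapsto Ax$. Degrees of freedom of linear smoothers, gradients of Gaussian process likelihoods and curvatures of neural network losses are standard examples. The classical estimator averages random quadratic forms \citep{girard,hutchinson}. Modern ones first learn a low-rank approximation of $A$ from some random vectors, and then estimate the trace of the residual on held-out vectors. The XTrace and XNysTrace estimators of \citet{etw} replace this sample splitting by the Leave-one-Out (LoO) procedure, so that every vector serves both purposes. In the experiments of these authors, this often reduces the error by orders of magnitude.

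Our aim is to find out how reliable these two estimators are. How many products do they need to reach relative accuracy $\varepsilon$ with probability $1-\delta$, for every positive semidefinite (psd) matrix?

For sample splitting, $O(\sqrt{\log(1/\delta)}/\varepsilon+\log(1/\delta))$ products suffice. This was shown by \citet{hutchpp} for Hutch++, and by \citet{jiang} and \citet{persson} for non-adaptive methods. \citet{jiang} also show that no non-adaptive method improves on the first term. For LoO, \citet[Theorem~1.1]{etw} bound the variance under Gaussian test vectors, and Chebyshev's inequality then gives $O(1/(\varepsilon\sqrt\delta))$ products. The LoO principle has since been applied to other matrix computations \citep{et,lazzarino,flextrace}; see \citet{survey} for a review. To our knowledge, no exponential tail bound is available for XTrace or XNysTrace, and it has remained open whether they match sample splitting in $\delta$.

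The usual route to guarantees for LoO is algorithmic stability. It yields variance bounds under weak conditions \citep{rw,dw}, and exponential bounds for uniformly stable algorithms with bounded losses \citep{be,bkz}. The latter results do not apply here, since the losses are unbounded and a low-rank approximation can react abruptly to its input when the sketch is ill-conditioned.

\paragraph{Our main contributions.}
We answer the question for Gaussian test vectors. Write $u=\log(1/\delta)$, assume that $u$ exceeds a numerical constant, and let $m\geq5u$ be the number of test vectors.
$(i)$ The worst-case relative error of XTrace and of XNysTrace is of exact order
\[
\frac1m\cdot\frac{u}{\log u}
\]
(Corollary~\ref{cor:rates}). This improves exponentially on the factor $\delta^{-1/2}$. It also shows that neither estimator attains the rate $\sqrt u/m$.
$(ii)$ With folds of $p$ vectors, the rate $\sqrt u/m$ holds if and only if $p\gtrsim\sqrt u$.
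$(iii)$ The upper bounds adapt to the spectrum in the same way as the known variance bounds, and for XTrace they cover every square matrix (Theorem~\ref{thm:upper}).

Section~\ref{sec:stab} establishes two stability properties of the estimators. Section~\ref{sec:moments} turns them into a moment bound, by revealing the test vectors until the remaining problem is either well-conditioned or small. Section~\ref{sec:expo} contains the exponential inequalities and the lower bound. Section~\ref{sec:discu} lists what is left open, and Appendix~\ref{sec:appendix} gathers the Gaussian estimates that we use.

\section{Stability of low-rank approximations}\label{sec:stab}

This section puts both estimators in a common form and describes how they react to a change of the test vectors.

\subsection{Framework and notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\fro{\cdot}$ for the Frobenius norm and $\norm{\cdot}_*$ for the nuclear norm. Singular values are $\sigma_1\geq\sigma_2\geq\cdots$, padded with zeros, and $\norm{\cdot}_{(j)}=\sigma_1+\dots+\sigma_j$. All projectors are orthogonal. A \emph{Gaussian matrix} has independent standard normal entries. The letters $C$ and $c$ denote positive numerical constants that may change from line to line.

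Let $\Omega\in\R^{N\times m}$ be Gaussian and let $p$ divide $m$. Split the columns of $\Omega$ into folds $\Omega_1,\dots,\Omega_{m/p}$ of $p$ columns each, and let $\Omega_{-v}$ be $\Omega$ without fold $v$. For $A\in\R^{N\times N}$, we study
\begin{equation}\label{eq:estimator}
\trh_p(A)=\frac pm\sum_{v=1}^{m/p}\Big[\tr(A-E_v)+\frac1p\tr(\Omega_v^TE_v\Omega_v)\Big],
\end{equation}
where the residual $E_v$ is one of the following.
\begin{itemize}
\item \emph{XNysTrace}, for psd $A$: $E_v=A^{1/2}(I-\Pi_v)A^{1/2}$, where $\Pi_v$ projects onto the range of $A^{1/2}\Omega_{-v}$. Here $A-E_v$ is the Nystr\"om approximation $A\Omega_{-v}(\Omega_{-v}^TA\Omega_{-v})^+\Omega_{-v}^TA$.
\item \emph{XTrace}, for any $A$: $E_v=(I-\Pi_v)A(I-\Pi_v)$, where $\Pi_v$ projects onto the range of $A\Omega_{-v}$.
\end{itemize}
The choice $p=1$ gives the estimators of \citet{etw}. For every $p$, XNysTrace is computed from the $m$ products $A\Omega$. XTrace needs at most $m$ more, with a basis of the range of $A\Omega$.

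\subparagraph{Models.}
We need a slightly larger family of problems, which is closed under conditioning. A \emph{model} is a triple $(B,L,M)$ of $N\times N$ matrices of one of two types:
\begin{align}
&L=B,\qquad M=I,\tag{\textbf{Nys}}\label{eq:nys}\\
&L=I,\qquad M=\tfrac12(BR+R^TB^T)\quad\text{for some }R\text{ with }\norm R\leq1.\tag{\textbf{Proj}}\label{eq:proj}
\end{align}
For a matrix $X$ with $N$ rows, let $\Pi_X$ project onto the range of $BX$, and set
\[
\mathcal E(X)=L^T(I-\Pi_X)M(I-\Pi_X)L .
\]
Let $k$ be a multiple of $p$, and split $\Omega\in\R^{N\times k}$ into $V=k/p$ folds. Put $\Pi_v=\Pi_{\Omega_{-v}}$, which is zero if $V=1$, and $E_v=\mathcal E(\Omega_{-v})$. The \emph{error} of the model is
\[
F=F(\Omega)=\frac1k\sum_{v=1}^V\tr\Gamma_v,\qquad\text{where}\quad \Gamma_v=\Omega_v^TE_v\Omega_v-\tr(E_v)I_p .
\]
Traces and quadratic forms only depend on the symmetric part of a matrix. So for $k=m$ we have $F=\trh_p(A)-\tr A$, with type \eqref{eq:nys} and $B=A^{1/2}$ for XNysTrace, and with type \eqref{eq:proj}, $B=A$ and $R=I$ for XTrace.

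Multiplying $B$ by $b>0$ multiplies $F$ by $b^\kappa$, where $\kappa=2$ for \eqref{eq:nys} and $\kappa=1$ for \eqref{eq:proj}. If $\norm B\leq1$, then for every $X$,
\begin{equation}\label{eq:norms}
\norm L\leq 1,\qquad\norm M\leq 1,\qquad\norm{\mathcal E(X)}\leq1,\qquad\fro{\mathcal E(X)}\leq\fro B .
\end{equation}
In all probabilistic statements, $\Omega$ is Gaussian.

\subsection{Rank stability}

The map $\mathcal E$ need not be continuous. It is nevertheless stable when changes are measured by their rank.

\begin{defn}[Rank stability]
A matrix-valued map $\mathcal E$ is $\gamma$-rank stable if $\rank(\mathcal E(X)-\mathcal E(X'))\leq\gamma\rank(X-X')$ for all matrices $X,X'$ of the same size.
\end{defn}

\begin{prop}\label{prop:rank}
In every model, $\mathcal E$ is $4$-rank stable. If $\norm B\leq1$, then
\begin{equation}\label{eq:var}
\E F^2\leq 2\fro B^2/k+32 .
\end{equation}
\end{prop}

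The proof of Eq.~\eqref{eq:var} is the classical covariance argument of \citet{rw}. A similar computation underlies the variance bounds of \citet{etw}.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $j=\rank(X-X')$. The image of $\ker(X-X')$ under $BX$ lies in the ranges of both $BX$ and $BX'$, with codimension at most $j$ in each. Hence $\rank(\Pi_X-\Pi_{X'})\leq2j$. The projector appears twice in $\mathcal E$, which gives the first claim.

Let $e_v=\tr\Gamma_v$. Given the other folds, $e_v$ is centred with variance $2p\fro{E_v}^2\leq2p\fro B^2$. For $w\neq v$, let $E_{v,w}$ and $e_{v,w}$ be $E_v$ and $e_v$ computed with $\Omega_w$ replaced by zero. Then $e_{v,w}$ does not depend on $\Omega_w$, while $e_w$ and $e_{w,v}$ have mean zero with respect to $\Omega_w$. The same holds with $v$ and $w$ exchanged, so
\[
\E[e_ve_w]=\E[(e_v-e_{v,w})(e_w-e_{w,v})]\leq 2p\,\E\fro{E_v-E_{v,w}}^2\leq32p^2 .
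\]
The last step uses that $E_v-E_{v,w}$ has rank at most $4p$ and norm at most $2$. Summing over $v,w$ and dividing by $k^2$ gives Eq.~\eqref{eq:var}.
\end{proof}

\subsection{Stability on well-conditioned samples}

When $B\Omega$ is well-conditioned, the error is also a Lipschitz function of $\Omega$, with a constant free of $N$, $k$ and $p$. Assume $\norm B\leq1$ and set
\begin{align*}
S_0&=B^TB,&S_1&=B^TL,&S_2&=B^TML,\\
S_3&=B^TMB,&S_4&=B^TMLL^TB,&S_5&=L^TML .
\end{align*}
These matrices satisfy $\norm{S_i}\leq1$ and $\fro{S_i}\leq\fro B$. Moreover $\abs{\tr S_i}\leq\fro B^2$ for $i\in\{0,3,4\}$. Define the $k\times k$ matrices
\[
h_i=\frac{\Omega^TS_i\Omega}{k}\quad(i=0,3,4),\qquad h_i=\frac{\Omega^TS_i\Omega-\tr(S_i)I_k}{k}\quad(i=1,2,5).
\]
For $\alpha\geq1$, we call $\Omega$ \emph{$\alpha$-regular} if $h_0\succeq I_k/\alpha$ and, for $0\leq i\leq5$,
\[
\norm{h_i}\leq\alpha,\qquad\norm{S_i\Omega}\leq\alpha\sqrt k,\qquad\norm{S_i^T\Omega}\leq\alpha\sqrt k .
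\]

\begin{prop}\label{prop:lip}
Assume $\norm B\leq1$, and let $\Omega$ and $\Omega'$ be $\alpha$-regular. Then
\[
\abs{F(\Omega)-F(\Omega')}\leq C\alpha^{13}\fro{\Omega-\Omega'},\qquad\max_v\norm{\Gamma_v(\Omega)}\leq C\alpha^9k .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
We first write $F$ in closed form. Let $J_v\in\R^{k\times p}$ select fold $v$, so that $\Omega_v=\Omega J_v$. Let $\mathcal D(H)=\sum_vJ_vJ_v^THJ_vJ_v^T$ be the block-diagonal part of $H$. Since $\mathcal D$ is an average of conjugations by diagonal sign matrices, it contracts the operator and nuclear norms. Put
\[
Y=B\Omega,\qquad g=h_0^{-1},\qquad\Lambda=\mathcal D(g)^{-1},\qquad g_v=g-g\Lambda J_vJ_v^Tg .
\]
By block inversion, $g_v$ is obtained by deleting fold $v$ from $h_0=Y^TY/k$, inverting, and padding with zeros. Thus $g_vJ_v=0$, $J_v^Tg_v=0$ and $\Pi_v=Yg_vY^T/k$. Let
\[
Z=\sum_vg_vh_1J_vJ_v^T=gh_1-g\Lambda\,\mathcal D(gh_1).
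\]
Then $\Pi_vL\Omega_v=Yg_vh_1J_v=YZJ_v$ and $J_v^TZJ_v=0$. It follows that
\[
\Omega_v^TE_v\Omega_v=J_v^T(L\Omega-YZ)^TM(L\Omega-YZ)J_v=\tr(S_5)I_p+kJ_v^T\Psi J_v,
\]
where $\Psi=h_5-Z^Th_2-h_2^TZ+Z^Th_3Z$. For both types of model,
\[
\tr E_v=\tr\big((I-\Pi_v)MLL^T\big)=\tr S_5-\tr(g_vh_4).
\]
Since $\sum_vg_v=Vg-g\Lambda g$, we obtain
\begin{equation}\label{eq:closed}
\Gamma_v=kJ_v^T\Psi J_v+\tr(g_vh_4)I_p,\qquad F=\tr\Big(\Psi+gh_4-\frac1Vg\Lambda gh_4\Big).
\end{equation}

Regularity gives $I/\alpha\preceq g\preceq\alpha I$, and hence $\norm\Lambda\leq\alpha$. So $\norm Z\leq2\alpha^4$ and $\norm\Psi\leq9\alpha^9$. Also $\abs{\tr(g_vh_4)}=\abs{\tr(\Pi_vMLL^T)}\leq k$. This proves the bound on $\Gamma_v$.

Now let $\Delta=\Omega-\Omega'$, and mark with a prime the quantities computed from $\Omega'$. We have $k(h_i-h_i')=\Delta^TS_i\Omega+(S_i^T\Omega')^T\Delta$, so
\[
\norm{h_i-h_i'}_*\leq\sqrt k\,\fro{h_i-h_i'}\leq2\alpha\fro\Delta .
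\]
The identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$ then gives $\norm{g-g'}_*\leq2\alpha^3\fro\Delta$ and $\norm{\Lambda-\Lambda'}_*\leq2\alpha^5\fro\Delta$. After expanding $Z$, Eq.~\eqref{eq:closed} writes $F$ as the trace of a bounded number of terms. Each term is a product of at most nine of the matrices $h_i,g,\Lambda$, possibly with transpositions and applications of $\mathcal D$. Replacing one factor by its primed version changes the trace by at most $\alpha^8\cdot2\alpha^5\fro\Delta$. Replacing the factors one at a time ends the proof.
\end{proof}

\section{Deriving moment bounds from stability}\label{sec:moments}

We now control $F$ without any assumption on the conditioning of $B\Omega$. For $u\geq1$, let
\begin{equation}\label{eq:phi}
\varphi_p(u)=\sqrt u+\frac{u}{p+\log u}\,.
\end{equation}

\begin{thm}\label{thm:core}
Consider a model with $k$ test vectors such that $\norm B\leq1$ and $\fro B^2\leq k$. For every $1\leq u\leq k$,
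\[
\E\big(\abs F-C\varphi_p(u)\big)_+\leq Ce^{-u}.
\]
\end{thm}

We bound a truncated first moment because it is the expectation of a convex function of $F$, so it behaves well under conditioning. The proof uses three lemmas. The first allows us to keep only the last folds, and to choose their number from the data. The other two treat the situations in which we shall stop.

For $0\leq t\leq V-1$, let $Q_t$ project onto the orthogonal complement of the range of $B[\Omega_1,\dots,\Omega_t]$, with $Q_0=I$. Set
\[
k_t=k-tp,\qquad F_t=\frac1{k_t}\sum_{v>t}\tr\Gamma_v .
\]

\begin{lem}\label{lem:stop}
Let $T\leq V-1$ be a stopping time for the sequence $\Omega_1,\Omega_2,\dots$. For every convex $f\geq0$, we have $\E f(F)\leq\E f(F_T)$. Given $T$ and $\Omega_1,\dots,\Omega_T$, the variable $F_T$ is the error of a model of the same type, with matrix $Q_TB$ and $k_T$ Gaussian test vectors.
\end{lem}

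The martingale below is the one familiar from sampling without replacement \citep{serfling}.

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $\mathcal F_t$ be the $\sigma$-field of events invariant under permutations of the folds $t+1,\dots,V$. These $\sigma$-fields increase with $t$, and $\Omega_1,\dots,\Omega_t$ are $\mathcal F_t$-measurable. By exchangeability, $F_t=\E[\tr\Gamma_V/p\mid\mathcal F_t]$. Optional stopping gives $F=F_0=\E[F_T\mid\mathcal F_0]$, and Jensen's inequality proves the first claim.

For $v>t$, let $\Pi_v'$ project onto the span of the columns of $Q_tB\Omega_w$, $w>t$, $w\neq v$. Then
\[
I-\Pi_v=Q_t-\Pi_v'=(I-\Pi_v')Q_t=Q_t(I-\Pi_v').
\]
So $E_v$ is the residual of the model in which $B$ is replaced by $Q_tB$ and, for type \eqref{eq:proj}, $R$ by $RQ_t$. Finally, the event $\{T=t\}$ only depends on the first $t$ folds, which are independent of the others.
\end{proof}

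In the next two lemmas, $x_0$ is a large enough numerical constant.

\begin{lem}[Well-conditioned models]\label{lem:balanced}
Assume $\norm B\leq1$ and $4k\leq\fro B^2\leq8k$.
\begin{enumerate}
\item[(i)] For every $u\geq1$, \ $\P[\,\abs F>C(\sqrt u+u/p)\,]\leq3e^{-u}$.
\item[(ii)] For every $x_0\leq x\leq k$, \ $\P[\,\abs F>Cx\,]\leq Ce^{-cx\log x}$.
\end{enumerate}
\end{lem}

Concentration of traces through a Lipschitz bound is standard in random matrix theory \citep{gz}. Here the Lipschitz bound only holds on regular samples, and rank stability takes over outside them.

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Apply Lemma~\ref{lem:quad} to $S_0,\dots,S_5$ with $\tau=8k$. Each of the six resulting variables $\xi$ is at most $k\log\alpha$, except with probability $2\alpha^{-k}$. For large $\alpha$, this implies all the upper bounds in the definition of regularity. Lemma~\ref{lem:small} provides the lower bound on $h_0$. Hence, for every $\alpha$ above a numerical constant,
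\begin{equation}\label{eq:regular}
\P[\,\Omega\text{ is not $\alpha$-regular}\,]\leq13\alpha^{-k/2}.
\end{equation}
Fix a numerical constant $\alpha_1$ for which this bound applies and is at most $1/4$. Eq.~\eqref{eq:var} gives $\E F^2\leq48$, so the set
\[
\G=\{\Omega':\ \Omega'\text{ is $\alpha_1$-regular and }\abs{F(\Omega')}\leq14\}
\]
has probability at least $1/2$.

\emph{Proof of (ii).} Take $\alpha=x^{1/52}$, which exceeds $\alpha_1$ for large $x_0$. By Eq.~\eqref{eq:regular} and Lemma~\ref{lem:iso}, except with probability $13x^{-x/104}+e^{-x^{3/2}/2}$, the matrix $\Omega$ is $\alpha$-regular and at distance less than $x^{3/4}$ from $\G$. Proposition~\ref{prop:lip} then gives $\abs F\leq14+Cx^{1/4}x^{3/4}$.

\emph{Proof of (i).} By Lemma~\ref{lem:iso}, with probability at least $1-e^{-u}$ we can write $\Omega=\Omega'+\Delta$ with $\Omega'\in\G$ and $\fro\Delta^2\leq2u$. Split the singular value decomposition of $\Delta$ at the level $\sqrt{k/(4\alpha_1)}$. This gives $\Delta=\Delta_1+\Delta_2$ with
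\[
\norm{\Delta_1}\leq\sqrt{k/(4\alpha_1)},\qquad\fro{\Delta_1}^2\leq2u,\qquad j:=\rank\Delta_2\leq8\alpha_1u/k .
\]

First consider $\Omega''=\Omega'+\Delta_1$. Adding $\Delta_1$ changes each $h_i$ by at most $2\alpha_1+1$ in operator norm, and each of $S_i\Omega'$ and $S_i^T\Omega'$ by at most $\sqrt k$. Moreover $\sigma_k(B\Omega'')\geq\sqrt{k/\alpha_1}-\norm{\Delta_1}\geq\sqrt{k/(4\alpha_1)}$. So $\Omega''$ is $4\alpha_1$-regular. Using double primes for the quantities computed from $\Omega''$, Proposition~\ref{prop:lip} gives
\begin{equation}\label{eq:repaired}
\abs{F''}\leq C\sqrt u,\qquad\norm{\Gamma_v''}\leq Ck .
\end{equation}

Second, $\Omega-\Omega''$ has rank $j$. By rank stability, $E_v-E_v''$ has rank at most $4j$. Its trace $\theta_v$ therefore satisfies $\abs{\theta_v}\leq8j$, and the symmetric $p\times p$ matrix
\[
D_v=\Omega_v^TE_v\Omega_v-\Omega_v''^TE_v''\Omega_v''=\Gamma_v-\Gamma_v''+\theta_vI_p
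\]
has rank at most $6j$. Let $P$ project onto its range. From $\tr D_v=\tr(PD_v)$ we get
\[
\abs{\tr\Gamma_v-\tr\Gamma_v''}\leq\abs{\tr(PD_v)}+p\abs{\theta_v}\leq\norm{\Gamma_v}_{(6j)}+6j\norm{\Gamma_v''}+16jp .
\]
Apply Lemma~\ref{lem:quad} to $\Omega_v$, conditionally on the other folds, with $S=E_v$ and $\tau=8k$. It provides $\xi_v\geq0$ with $\E e^{\xi_v}\leq2$ such that $\norm{\Gamma_v}_{(l)}\leq C(lk+\xi_v)$ simultaneously for all $l$. Since $jp\leq jk\leq Cu$, summing over $v$ yields
\[
\abs{F-F''}\leq\frac Cp\,(u+\bar\xi),\qquad\text{where}\quad\bar\xi=\frac1V\sum_v\xi_v .
\]
By convexity $\E e^{\bar\xi}\leq2$, so $\bar\xi\leq u$ except with probability $2e^{-u}$. Together with Eq.~\eqref{eq:repaired}, this proves (i).
\end{proof}

\begin{lem}[Small models]\label{lem:smallmodel}
Let $x\geq x_0$. Assume $\norm B\leq1$, $\fro B^2\leq4x$ and $\sqrt x/2\leq k\leq\sqrt x$. Then $\P[\,\abs F>Cx\,]\leq Ce^{-cx\log x}$.
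\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:smallmodel}]
Set $\tau=4x$ and $\alpha=k^{1/3}$, and write $H_S=\Omega^TS\Omega-\tr(S)I_k$. Let $S$ be a fixed matrix with $\norm S\leq1$ and $\fro S^2\leq\tau$. Apply Lemma~\ref{lem:quad} to $S$ and to $S^TS$, and note that $\fro{S\Omega}^2=k\fro S^2+\tr H_{S^TS}$. Except with probability $4e^{-\alpha\tau}$, we obtain
\begin{equation}\label{eq:three}
\abs{\tr H_S}\leq Ck\tau,\qquad\fro{S\Omega}^2\leq Ck\tau,\qquad\fro{H_S}\leq C\alpha\tau .
\end{equation}
We shall use Eq.~\eqref{eq:three} for at most three matrices, and Lemma~\ref{lem:small} at most once. The total failure probability is at most $12e^{-\alpha\tau}+\alpha^{-\tau/8}\leq Ce^{-cx\log x}$.

For type \eqref{eq:nys}, we have $0\preceq E_v\preceq B^TB$. Hence $\abs F\leq\tau+\fro{B\Omega}^2/k\leq C\tau$.

For type \eqref{eq:proj}, let $\omega_i$ be column $i$ of $\Omega$ and let $v(i)$ be its fold. Expanding $(I-\Pi_v)M(I-\Pi_v)$ and using $\abs{\tr(\Pi_vM)}\leq k$ gives
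\[
\abs F\leq k+\frac1k\Big(\abs{\tr H_M}+\fro{M\Omega}^2+2W\Big),\qquad W=\sum_{i=1}^k\norm{\Pi_{v(i)}\omega_i}^2 .
\]
By Eq.~\eqref{eq:three} with $S=M$, it suffices to show that $W\leq Ck\tau$. If $\rank B\leq\tau$, this follows from Eq.~\eqref{eq:three} applied to the projector onto the range of $B$.

Suppose $\rank B>\tau$. The variable $W$ is unchanged when $B$ is rescaled. By continuity we may thus replace $B$ by a multiple, no longer of norm at most one, such that $\sum_l\min\{\sigma_l(B)^2,1\}=\tau$. Let $P$ project onto the left singular vectors with $\sigma_l(B)>1$, and let $B_2=(I-P)B$. Both $P$ and $B_2$ satisfy the conditions for Eq.~\eqref{eq:three}. Let $\widehat B$ be $B$ with its singular values capped at $1$. Then $\norm{Bz}\geq\norm{\widehat Bz}$ for all $z$, and $\fro{\widehat B}^2=\tau\geq4k$. Lemma~\ref{lem:small} therefore gives $\sigma_k(B\Omega)^2\geq\tau/\alpha$.

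A unit vector $y$ in the range of $\Pi_{v(i)}$ can now be written $y=B\Omega z$, with $z_i=0$ and $\norm z^2\leq\alpha/\tau$. It satisfies
\[
\omega_i^Ty=\omega_i^TPy+\omega_i^TB_2\Omega z=\omega_i^TPy+(H_{B_2}z)_i .
\]
Taking the supremum over $y$, squaring and summing over $i$, we conclude that
\[
W\leq2\fro{P\Omega}^2+\frac{2\alpha}\tau\fro{H_{B_2}}^2\leq Ck\tau+C\alpha^3\tau\leq Ck\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $\tau_t=\fro{Q_tB}^2$. This sequence is nonincreasing, $\tau_0<4k_0$, and $\norm{Q_tB}\leq1$ for all $t$. For any stopping time $T\leq V-1$ and any $y\geq0$, Lemma~\ref{lem:stop} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\E(\abs F-y)_+\leq\big(\E F_T^2\big)^{1/2}\,\P[\,\abs{F_T}>y\,]^{1/2}.
\end{equation}

\emph{First stopping rule.} Let $T$ be the first $t$ such that $\tau_t\geq4k_t$ or $k_t=p$. If $\tau_T\geq4k_T$, then $T\geq1$ and
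\begin{equation}\label{eq:overshoot}
\tau_T\leq\tau_{T-1}<4(k_T+p)\leq8k_T,
\end{equation}
so Lemma~\ref{lem:balanced}(i) applies conditionally. Otherwise a single fold remains and $\tau_T<4p$. Then $F_T=\tr\Gamma_V/p$, and Lemma~\ref{lem:quad} with $\tau=4p$ gives $\abs{F_T}\leq C(\sqrt{1+\xi}+\xi/p)$.

Using these bounds at level $2u$, we get $\P[\,\abs{F_T}>C(\sqrt u+u/p)\,]\leq3e^{-2u}$. In both cases Eq.~\eqref{eq:var} bounds the conditional second moment of $F_T$ by $48$. Eq.~\eqref{eq:cs} yields
\[
\E\big(\abs F-C(\sqrt u+u/p)\big)_+\leq12e^{-u}.
\]
This proves the theorem when $p\geq\log u$, and also when $u$ is below any fixed numerical constant $u_1$.

\emph{Second stopping rule.} Assume $p<\log u$ and $u>u_1$. Let $x$ be the smallest multiple of $p$ with $x\geq C_1u/\log u$, where $C_1$ is chosen below. If $u_1$ is large enough in terms of $C_1$, then
\[
\max\{x_0,\,p^2,\,\sqrt u\}\leq x\leq 2C_1u/\log u\leq u\leq k .
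\]
Let $T$ be the first $t$ such that $k_t\geq x$ and $\tau_t\geq4k_t$. If there is none, let $T$ be the first $t$ such that $k_t\leq\sqrt x$. This is a stopping time.

In the first case, Eq.~\eqref{eq:overshoot} holds again and Lemma~\ref{lem:balanced}(ii) applies. In the second case we did not stop when $k_t=x$, so $\tau_T<4x$. Also $k_T\geq\sqrt x/2$, because $k_T$ is the largest multiple of $p$ not exceeding $\sqrt x$, and $p\leq\sqrt x$. So Lemma~\ref{lem:smallmodel} applies. In both cases Eq.~\eqref{eq:var} bounds the conditional second moment by $48\sqrt x$, and Eq.~\eqref{eq:cs} gives
\[
\E(\abs F-Cx)_+\leq Cx^{1/4}e^{-cx\log x},
\]
with constants that do not depend on $C_1$. Since $x\log x\geq C_1u/2$ and $x\leq u$, the right-hand side is at most $Ce^{-u}$ for a large enough numerical constant $C_1$. Finally $x\leq4C_1\varphi_p(u)$.
\end{proof}

\section{PAC exponential inequalities for XTrace and XNysTrace}\label{sec:expo}

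We return to the estimators of Eq.~\eqref{eq:estimator}, with $m$ test vectors and folds of size $p$. The first result is an upper bound that adapts to the spectrum.

\begin{thm}\label{thm:upper}
Let $r\geq2$ and $k\geq8$ be integers such that $p$ divides $k$ and $r+2k\leq m$. For every $1\leq u\leq k$, each of the following holds with probability at least $1-e^{-u}$. For XNysTrace and any psd matrix $A$,
\[
\abs{\trh_p(A)-\tr A}\leq C\varphi_p(u)\,\frac mk\Big(\sigma_{r+1}(A)+\frac1k\sum_{i>r}\sigma_i(A)\Big).
\]
For XTrace and any square matrix $A$,
\[
\abs{\trh_p(A)-\tr A}\leq C\varphi_p(u)\,\sqrt{\frac mk}\,\Big(\sigma_{r+1}(A)^2+\frac1k\sum_{i>r}\sigma_i(A)^2\Big)^{1/2}.
\]
\end{thm}

When $k$ is proportional to $m-r$, the factors multiplying $\varphi_p(u)$ have the order of the standard deviation bounds of \citet[Theorem~1.1]{etw}. The fast convergence for rapidly decaying spectra therefore persists at high confidence.

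The proof covers type \eqref{eq:nys} with an arbitrary matrix $B$, on setting $A=B^TB$. For $p=1$, the first inequality thus also bounds the gap between $\frac1m\sum_i\norm{(I-\Pi_i)B\omega_i}^2$ and $\frac1m\sum_i\fro{(I-\Pi_i)B}^2$. The former is the squared LoO error estimate of \citet{et} for the randomised singular value decomposition.

The second result shows that a term growing faster than $\sqrt u$ cannot be avoided with small folds.

\begin{thm}\label{thm:lower}
Let $m\geq4p$, let $\ell\geq0$ be an integer, and let $A$ be a projector of rank $m+\ell$. For both XTrace and XNysTrace,
\[
\P\Big[\trh_p(A)<\tr A-\frac{\ell+p}2\Big]\geq\frac12\exp\Big(-\frac32\,p(\ell+3p)\log\frac{80(\ell+3p)}p\Big).
\]
\end{thm}

For $p=1$, the trace is underestimated by $\ell/2$ with probability at least $e^{-O(\ell\log\ell)}$, whereas a sub-Gaussian tail would give $e^{-c\ell^2}$. The cause is that a few approximate linear relations among the vectors $A\omega_i$ make most held-out vectors look predictable from the others.

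To combine the two theorems, fix either estimator. Let $\varepsilon_p(m,u)$ be the infimum of all $\varepsilon$ such that
\[
\P\big[\,\abs{\trh_p(A)-\tr A}>\varepsilon\tr A\,\big]\leq e^{-u}\qquad\text{for every $N$ and every psd }A\in\R^{N\times N}.
\]

\begin{cor}[Worst-case rates]\label{cor:rates}
There is a numerical constant $u_0$ such that the following holds for both estimators, whenever $m\geq4p$ and $u\geq u_0$.
\begin{enumerate}
\item[(i)] If $m\geq5u$, then $\displaystyle\varepsilon_p(m,u)\leq\frac Cm\Big(\sqrt u+\frac u{p+\log u}\Big)$.
\item[(ii)] If $u\geq u_0p^2$, then $\displaystyle\varepsilon_p(m,u)\geq c\min\Big\{1,\frac u{mp\log(u/p^2)}\Big\}$.
\end{enumerate}
In particular, for the LoO estimators and $u_0\leq u\leq m/5$,
\[
c\,\frac u{m\log u}\leq\varepsilon_1(m,u)\leq C\,\frac u{m\log u}\,.
\]
\end{cor}

For small $\delta$ and $\varepsilon\leq c/\log\log(1/\delta)$, the number of products required by XTrace and XNysTrace is thus
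\[
\Theta\Big(\frac{\log(1/\delta)}{\varepsilon\,\log\log(1/\delta)}\Big).
\]
The corollary also locates the critical fold size when $m\geq5u$. If $p\gtrsim\sqrt u$, then (i) gives the rate $\sqrt u/m$. If $p=\sqrt u/K$ with $K$ large, then (ii) exceeds this rate by a factor of order $K/\log K$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work with the model of the estimator, and set
\[
\mu=\frac mk\Big(\sigma_{r+1}(B)^2+\frac1k\sum_{i>r}\sigma_i(B)^2\Big).
\]
Both claims read $\abs F\leq C\varphi_p(u)\mu^{\kappa/2}$. If $\mu=0$, then $\rank B\leq r$ and $F=0$ almost surely, so assume $\mu>0$.

Apply Lemma~\ref{lem:stop} to the $m$ test vectors, at the deterministic time $T$ when $k$ vectors remain. Let
\[
b^2=\norm{Q_TB}^2+\fro{Q_TB}^2/k .
\]
If $b=0$, then $F_T=0$. Otherwise, given the first $m-k$ vectors, $F_T/b^\kappa$ is the error of a model satisfying the assumptions of Theorem~\ref{thm:core}.

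Lemma~\ref{lem:hmt}, with $s=m-k-r\geq k$, gives $\P[\,b>C_2z^2\sqrt\mu\,]\leq12z^{-k}$ for all $z\geq1$ and a numerical constant $C_2$. Put $\theta=(C_2e^2\sqrt\mu)^\kappa$. Since $\kappa\leq2$ and $k\geq8$, we have $\P[\,b^\kappa>\theta y\,]\leq12e^{-k}y^{-2}$ for all $y\geq1$. Integrating gives
\[
\E\big[b^\kappa\mathbf 1_{\{b^\kappa>\theta\}}\big]\leq24\,\theta e^{-k}.
\]
On $\{b^\kappa\leq\theta\}$ we use Theorem~\ref{thm:core}. On the complement, Eq.~\eqref{eq:var} bounds the conditional mean of $\abs{F_T}$ by $6b^\kappa$. As $u\leq k$, there is a numerical constant $C_3$ such that
\[
\E\big(\abs F-C\theta\varphi_p(u)\big)_+\leq\E\big(\abs{F_T}-C\theta\varphi_p(u)\big)_+\leq C_3\theta e^{-u}.
\]
By Markov's inequality, $\abs F\leq C\theta\varphi_p(u)+C_3\theta$ with probability at least $1-e^{-u}$. The claim follows since $\varphi_p(u)\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
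For a projector $A$, both estimators have $E_v=A-\Pi_v$ and depend on $\Omega$ only through $A\Omega$. We may therefore take $N=m+\ell$ and $A=I$. Almost surely $\tr E_v=\ell+p$, so
\[
F=D-(\ell+p),\qquad\text{where}\quad D=\frac1m\sum_v\fro{(I-\Pi_v)\Omega_v}^2 .
\]

Let $U=[\Omega_4,\dots,\Omega_{m/p}]$, and regress the first three folds on $U$:
\begin{equation}\label{eq:regress}
[\Omega_1,\Omega_2,\Omega_3]=U\beta+\Xi,\qquad U^T\Xi=0 .
\end{equation}
Given $U$, the matrices $\beta$ and $\Xi$ are independent, and the $3p$ columns of $\beta$ are independent with law $\mathcal N(0,(U^TU)^{-1})$. The variable $\chi=\fro\Xi^2$ is independent of $U$ and is chi-squared with $\nu=3p(\ell+3p)$ degrees of freedom. We claim that for every fold $v$,
\begin{equation}\label{eq:claim}
\E\big[\,\fro{(I-\Pi_v)\Omega_v}^2\mid\chi\,\big]\leq\chi\,\frac{\ell+4p}{3p}\,.
\end{equation}

For $v\leq3$, the range of $\Pi_v$ contains that of $U$, so the squared norm is at most $\chi$.

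For $v\geq4$, let $\beta_v\in\R^{p\times3p}$ consist of the rows of $\beta$ that multiply $\Omega_v$. It has rank $p$ almost surely. Applying $I-\Pi_v$ to Eq.~\eqref{eq:regress} gives $(I-\Pi_v)\Omega_v\beta_v=-(I-\Pi_v)\Xi$, whence
\[
\fro{(I-\Pi_v)\Omega_v}\leq\fro{\Xi\beta_v^+}.
\]
Let $\Sigma_v$ be the diagonal block of $(U^TU)^{-1}$ for fold $v$. Given $(U,\Xi)$, we have $\beta_v=\Sigma_v^{1/2}G$ for a Gaussian matrix $G\in\R^{p\times3p}$. By rotation invariance, the conditional mean of $\beta_v^+(\beta_v^+)^T$ is a multiple of $I_{3p}$. Its trace is $\tr(\Sigma_v^{-1})/(2p-1)$, by the inverse Wishart formula $\E(GG^T)^{-1}=I_p/(2p-1)$. Therefore
\[
\E\big[\,\fro{\Xi\beta_v^+}^2\mid U,\Xi\,\big]=\frac{\chi\,\tr(\Sigma_v^{-1})}{3p(2p-1)}\,.
\]
By block inversion, $\Sigma_v^{-1}$ is the Gram matrix of the component of $\Omega_v$ orthogonal to the other $m-4p$ columns of $U$. So $\E\tr(\Sigma_v^{-1})=p(\ell+4p)$. Since $\chi$ is independent of $U$ and $2p-1\geq p$, Eq.~\eqref{eq:claim} follows.

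On the event $\{\chi\leq p^2/6\}$, Eq.~\eqref{eq:claim} gives $\E[D\mid\chi]\leq(\ell+4p)/18\leq\frac29(\ell+p)$. By Markov's inequality, $D<(\ell+p)/2$ then has conditional probability at least $1/2$.

It remains to bound the probability of this event. A standard normal variable lies in $[-z,z]$ with probability at least $0.48z$ when $z\leq1$. Requiring this of all $\nu$ coordinates, with $z^2=p^2/(6\nu)$, gives
\[
\P[\,\chi\leq p^2/6\,]\geq\Big(\frac{0.48^2\,p}{18(\ell+3p)}\Big)^{\nu/2}\geq\Big(\frac p{80(\ell+3p)}\Big)^{\nu/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For (i), apply Theorem~\ref{thm:upper} with $r=\lfloor m/3\rfloor$ and $k=p\lfloor m/(3p)\rfloor$. Then $k\geq m/5\geq u$, and the other conditions hold if $u_0\geq8$. For psd $A$, we have $\sigma_{r+1}(A)\leq3\tr(A)/m$ and $\sum_{i>r}\sigma_i(A)^2\leq3(\tr A)^2/m$. Both bounds of the theorem are thus at most $C\varphi_p(u)\tr(A)/m$.

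For (ii), let $w=u/p^2\geq u_0$ and $\ell=\lfloor pw/(320\log w)\rfloor$. For large $u_0$, we have $\ell\geq pw/(640\log w)\geq p$. Hence $\ell+3p\leq4\ell$ and $80(\ell+3p)/p\leq w$. The probability in Theorem~\ref{thm:lower} is then at least
\[
\tfrac12e^{-6p\ell\log w}\geq\tfrac12e^{-u/2}>e^{-u}.
\]
It follows that $\varepsilon_p(m,u)\geq\ell/(2(m+\ell))\geq\frac14\min\{1,\ell/m\}$, which is (ii).

The last display of the corollary is the case $p=1$, since $\sqrt u\leq u/\log u$ for $u>1$.
\end{proof}

\section{Perspectives}\label{sec:discu}

We have determined the worst-case deviations of XTrace and XNysTrace up to numerical constants. They grow like $u/\log u$, as those of a Poisson variable do, and folds of size $\sqrt u$ are necessary and sufficient to make them sub-Gaussian. The separation from sample splitting is asymptotic in $\delta$. Our constants are not optimised, and the result is compatible with the advantage of LoO observed at usual confidence levels.

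Two questions remain. For $1\ll p\ll\sqrt u$, the bounds of Corollary~\ref{cor:rates} differ by a factor of at most order $\log u$, and we expect the lower bound to be the correct one. Also, like the spectral variance bounds of \citet{etw}, our results are for Gaussian test vectors. Proposition~\ref{prop:lip} and rank stability are deterministic, and the stopping argument only needs independent and identically distributed folds. Random signs would however require substitutes for Lemmas~\ref{lem:iso} and~\ref{lem:small}.

\appendix

\section{Technical results}\label{sec:appendix}

\begin{lem}[Gaussian isoperimetry; see \citealp{blm}, Chapter~10]\label{lem:iso}
Let $\Omega$ be a Gaussian matrix and let $\G$ be a Borel set with $\P[\Omega\in\G]\geq1/2$. For every $y>0$,
\[
\P\Big[\inf_{\Omega'\in\G}\fro{\Omega-\Omega'}\geq y\Big]\leq e^{-y^2/2}.
\]
\end{lem}

\begin{lem}\label{lem:quad}
Let $\Omega\in\R^{N\times k}$ be Gaussian and $\tau\geq k$. Let $S\in\R^{N\times N}$ satisfy $\norm S\leq1$ and $\fro S^2\leq\tau$, and set $H=\Omega^TS\Omega-\tr(S)I_k$. There is a random variable $\xi\geq0$ with $\E e^\xi\leq2$ such that
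\begin{align*}
\norm{S\Omega}+\norm{S^T\Omega}&\leq C\sqrt{\tau+\xi},&\abs{\tr H}&\leq C\big(\sqrt{k\tau(1+\xi)}+\xi\big),\\
\fro H&\leq C(k\sqrt\tau+\tau+\xi),&\norm H_{(j)}&\leq C(j\tau+\xi)\quad\text{for all }j\geq0 .
\end{align*}
\end{lem}

\begin{proof}
Chevet's inequality \citep[Proposition~10.1]{hmt} gives $\E\norm{S\Omega}\leq\fro S+\sqrt k\norm S\leq2\sqrt\tau$, and likewise for $S^T$. Also $\E(\tr H)^2\leq2k\tau$.

For unit vectors $y,z\in\R^k$, the variable $y^THz$ is a centred quadratic form in the entries of $\Omega$. Its matrix $yz^T\otimes S$ has operator norm at most $1$ and Frobenius norm at most $\sqrt\tau$. The Hanson--Wright inequality \citep[Theorem~1.1]{rv} gives $\P[\,\abs{y^THz}>s\,]\leq2e^{-c\min\{s^2/\tau,s\}}$. A union bound over pairs from a $1/4$-net of size at most $9^k$ shows that $\norm H\leq C\sqrt{k\tau}$ with probability at least $0.9$. So for large $C$, the closed set $\G$ defined by
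\[
\norm{S\Omega}+\norm{S^T\Omega}\leq C\sqrt\tau,\qquad\norm H+\abs{\tr H}\leq C\sqrt{k\tau}
\]
has probability at least $1/2$.

Write $\Omega=\Omega'+\Delta$, where $\Omega'$ is a nearest point of $\G$, and put $\xi=\fro\Delta^2/4$. Lemma~\ref{lem:iso} gives $\P[\xi\geq s]\leq e^{-2s}$, so $\E e^\xi\leq2$. Now
\[
H(\Omega)=H(\Omega')+\big(\Delta^TS\Omega'+\Omega'^TS\Delta\big)+\Delta^TS\Delta .
\]
The middle term has Frobenius norm at most $C\sqrt{\tau\xi}$, and the last has nuclear norm at most $4\xi$. The four bounds follow from the triangle inequality, together with $\abs{\tr X}\leq\sqrt k\fro X$, $\fro X\leq\sqrt k\norm X$ and $\norm X_{(j)}\leq\sqrt j\fro X$ for $k\times k$ matrices $X$. Replacing $\xi$ by the smallest nonnegative number for which they hold makes it jointly measurable in $(S,\Omega)$, so the lemma can be applied conditionally.
\end{proof}

\begin{lem}\label{lem:small}
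Let $\Omega\in\R^{N\times k}$ be Gaussian, $\norm B\leq1$ and $\tau=\fro B^2\geq4k$. For every $\alpha$ above a numerical constant,
\[
\P\big[\,\sigma_k(B\Omega)^2<\tau/\alpha\,\big]\leq\alpha^{-\tau/8}.
\]
\end{lem}

\begin{proof}
We use the standard combination of a small-ball estimate and a net. For a standard Gaussian vector $\omega$ and $s\geq0$, concavity of the logarithm gives
\[
\E e^{-s\norm{B\omega}^2}=\prod_l\big(1+2s\sigma_l(B)^2\big)^{-1/2}\leq(1+2s)^{-\tau/2}.
\]
Markov's inequality with $1+2s=\alpha/4$ yields $\P[\,\norm{B\omega}^2\leq4\tau/\alpha\,]\leq(4e/\alpha)^{\tau/2}$.

The map $\Omega\mapsto\norm{B\Omega}$ is $1$-Lipschitz with mean at most $2\sqrt\tau$. So $\P[\,\norm{B\Omega}>\sqrt{\alpha\tau}\,]\leq e^{-\alpha\tau/8}$ for $\alpha\geq16$.

Take a $1/\alpha$-net of the unit sphere of $\R^k$ with at most $(3\alpha)^k\leq(3\alpha)^{\tau/4}$ points. If $\norm{B\Omega}\leq\sqrt{\alpha\tau}$ and $\sigma_k(B\Omega)^2<\tau/\alpha$, some point $z$ of the net has $\norm{B\Omega z}^2\leq4\tau/\alpha$. The probability in the statement is thus at most $(48e^2/\alpha)^{\tau/4}+e^{-\alpha\tau/8}$, which is at most $\alpha^{-\tau/8}$ for large $\alpha$.
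\end{proof}

\begin{lem}[\citealp{hmt}, Theorems~10.7 and~10.8]\label{lem:hmt}
Let $r\geq2$ and $s\geq4$, let $\Omega$ be Gaussian with $r+s$ columns, and let $Q$ project onto the orthogonal complement of the range of $B\Omega$. For every $z\geq1$, with probability at least $1-12z^{-s}$,
\[
\norm{QB}^2\leq Cz^4\,\frac{r+s}s\Big(\sigma_{r+1}(B)^2+\frac1s\sum_{i>r}\sigma_i(B)^2\Big),\qquad
\fro{QB}^2\leq Cz^4\,\frac{r+s}s\sum_{i>r}\sigma_i(B)^2 .
\]
\end{lem}

This is the case $t=z$, $u=z\sqrt{2s}$ of the two cited theorems, in their notation, with the constants absorbed in $C$. If $r+s$ exceeds the dimension, one first pads $B$ with zeros.

\end{document}
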